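# Sample complexity of Hammerstein system identification with many independent inputs and a Lipschitz characteristic

Claude

*Autonomous unpublished manuscript*

A Hammerstein system with $d$ independent, identically distributed white inputs is identified from $n$ observations. The linear subsystem is stable. The characteristic is $L$-Lipschitz in the Euclidean norm, and its output has variance at least $\sigma^2$. Let $C_\nu$ be the Poincaré constant of the distribution of one input, and let $\kappa=C_\nu L^2/\sigma^2$. If $\kappa>1$ is finite and not an integer, the minimax mean square error of the weighting sequence is shown to be of order $\min\{1,\,1/n+d^{\lfloor\kappa\rfloor}/n^2\}$ for large $d$. This order is exact for normal and uniform inputs, and holds up to a power of $\log d$ in general. If $C_\nu=\infty$, no sample size polynomial in $d$ suffices. For $C_\nu<\infty$ and $n\sim d^\beta$, with $\beta>0$ not an integer, the minimax integrated square error over all centred $L$-Lipschitz characteristics tends to $C_\nu L^2/(\lfloor\beta\rfloor+1)$.

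## 1. Introduction

A multiple-input Hammerstein system passes a $d$-dimensional signal $U_t$ through a memoryless characteristic $m$ and then through a linear filter with weighting sequence $\{g_i\}$. Noise enters both between the blocks and at the output, and the inner signal cannot be measured. We ask how many observations each block requires when the number of inputs is large.

Greblicki and Pawlak (1987) estimated a Lipschitz characteristic by kernel regression at the rate $n^{-1/(2+d)}$ and drew attention to the resulting curse of dimensionality. They estimated $\{g_i\}$ by correlating the output with the instrument $|U_t|$, under the condition $\operatorname{cov}[m(U_0),|U_0|]\ne0$. Correlation methods of this kind remain standard, see Greblicki and Pawlak (2008) and Schoukens and Tiels (2017), and they suggest that the curse concerns the non-linear block alone. The condition fails, however, for every odd characteristic under a symmetric input. Moreover, for $d\ge2$, any fixed instrument is uncorrelated with some non-zero linear characteristic. As for the rate $n^{-1/(2+d)}$, it is optimal for fixed $d$ (Stone 1982), but says nothing until $n$ is exponential in $d$.

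We treat both blocks for independent, identically distributed inputs and characteristics with a fixed Euclidean Lipschitz constant. Let $\kappa>1$ be finite and not an integer, and put $k=\lfloor\kappa\rfloor$. Up to logarithmic factors, which are absent for normal and uniform inputs, the following holds in the worst case.

(a) About $d^{k/2}$ observations are necessary and sufficient to identify the linear subsystem. With fewer, even the sign of $g_1$ in a noise-free three-tap filter cannot be found.

(b) With $o(d^k)$ observations, no estimate of the characteristic improves on a constant. Thus the linear subsystem needs only the square root of this sample size.

(c) Over all $L$-Lipschitz characteristics, the minimax error falls in steps $C_\nu L^2,\ C_\nu L^2/2,\ C_\nu L^2/3,\ldots$ as $n$ passes $d,d^2,\ldots$

In addition, polynomial sample sizes suffice if and only if the input distribution satisfies a Poincaré inequality.

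Several ingredients are known. Learning an instrument on one part of the data and applying it to another is the split-sample method of Angrist and Krueger (1995). Non-parametric instruments for Hammerstein systems were used by Hasiewicz and Mzyk (2009). Square-root thresholds in a *given* linear model occur in Verzelen and Gassiat (2018), Kong and Valiant (2018) and Mikusheva and Sun (2022). Bounding the order of interactions by a Poincaré inequality is familiar in sensitivity analysis, see Liu and Owen (2006) and Lamboni *et al.* (2013). Hsu *et al.* (2021) obtained exponents of order $L^2/\varepsilon^2$, up to constant factors, for approximating Lipschitz functions to accuracy $\varepsilon$ by random features. Ghorbani *et al.* (2021) found stepwise error curves for kernel ridge regression. Gozlan *et al.* (2015) characterized the Poincaré inequality by dimension-free concentration. The dimension-dependent lower bounds of Tsiamis and Pappas (2021) and Zhang *et al.* (2024) concern the state and output dimensions of linear systems.

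To our knowledge, the exact exponents and constants given here, valid for all estimates over the Lipschitz class, are new. The main step is Lemma 5. It constructs globally Lipschitz characteristics which nearly attain the bound imposed by the Poincaré inequality, and whose values at $o(d^{k/2})$ observed inputs look like Gaussian white noise. Such a signal carries no information about the phase of a filter.

## 2. Problem statement and preliminaries

The input is $U_t=(U_t^{(1)},\ldots,U_t^{(d)})$, $t\in\mathbb Z$, $d\ge2$. All its entries are independent and have a common distribution $\nu$ with a density and finite variance. The system is

$$W_t=m(U_t)+\xi_t,\qquad Y_t=\sum_{i\ge0}g_iW_{t-i}+\eta_t,\qquad g_0=1. \tag{1}$$

The noises $\{\xi_t\}$ and $\{\eta_t\}$ are i.i.d. sequences with zero mean, independent of each other and of the input. We observe $(U_t,Y_t)$, $t=1,\ldots,n$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm under the input distribution. The symbol $U$ denotes a generic input, and $\tilde m=m-Em(U)$.

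Fix $M\ge6$. The class $\mathcal S_d(L,\sigma)$ consists of all systems (1) such that

$$|m(u)-m(u')|\le L|u-u'|,\qquad \operatorname{var}m(U)\ge\sigma^2, \tag{2}$$

$$\sum_{i\ge0}(1+i)|g_i|\le M,\qquad \operatorname{var}\xi_0\le M,\qquad\operatorname{var}\eta_0\le M. \tag{3}$$

Every asymptotically stable state equation satisfies the first condition in (3) for some $M$. No bound on its order is assumed. The minimax errors of the two blocks are

$$R_g(n,d)=\inf_{\hat g}\sup_{\mathcal S_d(L,\sigma)}\sup_{i\ge1}E(\hat g_i-g_i)^2,\qquad R_m(n,d)=\inf_{\hat m}\sup_{\mathcal S_d(L,0)}E\|\hat m-\tilde m\|^2.$$

The Poincaré constant $C_\nu\in(0,\infty]$ is the smallest constant such that

$$\operatorname{var}_\nu f\le C_\nu\int f'^2\,d\nu \tag{4}$$

for all Lipschitz $f$ on the line. It equals $1$ for the standard normal distribution, $\pi^{-2}$ for the uniform distribution on $[0,1]$, and $4$ for the density $e^{-|x|}/2$. It is infinite if the support has a gap or if $\nu$ has no exponential moment. For $\sigma>0$ we put

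$$\kappa=C_\nu L^2/\sigma^2.$$

If $C_\nu<\infty$, the product measure satisfies the Poincaré inequality with the same constant. Every $L$-Lipschitz $m$ then obeys

$$\|\tilde m\|^2\le C_\nu L^2,\qquad P\{|\tilde m(U)|>x\}\le Ce^{-cx}, \tag{5}$$

see Gromov and Milman (1983) and Ledoux (2001). Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\nu,L,\sigma,M$ and on fixed parameters such as $k$ and $\delta$. They never depend on $n$, $d$, the lag $i$ or the particular system.

We say that $\nu$ has *regular tails* if the Poincaré constant of $\nu$ conditioned on a half-line tends to zero with the probability of that half-line. This holds for densities supported on a bounded interval and bounded away from zero and infinity there. It also holds for the normal distribution, since the Poincaré constant of a log-concave law on the line is at most 12 times its variance (Bobkov 1999).

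## 3. Linear subsystem identification

The algorithm is a correlation method whose instrument is learned from the data. It has three parameters: integers $k,J\ge1$ and a number $0<\delta\le1/2$. Apart from their choice, it does not use $\nu$.

Let $\tau=(1+\delta)^{-J}/2$. In the *general case* we choose $J$ so that

$$\delta/(2d)\le\tau\le\delta/d. \tag{6}$$

In the *regular case*, where $\nu$ has regular tails, we instead take $\tau\le1/4$ independent of $d$. It is chosen so small that every half-line of probability at most $2\tau$ has conditional Poincaré constant at most $\delta C_\nu$.

Put $N=\lfloor n/6\rfloor$. If $Nd\delta\tau<2$, which happens only for bounded $n$, all estimates are set to zero. Otherwise we proceed as follows.

(a) *Partition.* Arrange the numbers $(1+\delta)^{-j}/2$ and $1-(1+\delta)^{-j}/2$, $0\le j\le J$, together with $0$ and $1$, as $0=\pi_0<\pi_1<\cdots<\pi_{2J+2}=1$. Let $q_r=\pi_r-\pi_{r-1}$, so that $q_r\ge\delta\tau$. The $Nd$ entries of $U_{5N+1},\ldots,U_{6N}$ form the *reference sample*. Its order statistics of ranks $\lceil(Nd+1)\pi_r\rceil$, $1\le r\le2J+1$, cut the line into intervals $I_1,\ldots,I_{2J+2}$.

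(b) *Features.* For real $x,x'$, let $\chi(x,x')$ be the vector with entries

$$\chi_r(x,x')=q_r^{-1/2}\left[1_{I_r}(x)-1_{I_r}(x')\right].$$

For $u,u'\in\mathbb R^d$, let $\Phi(u,u')$ be the vector obtained by stacking the tensors

$$\bigotimes_{j\in S}\chi(u^{(j)},u'^{(j)}),\qquad S\subset\{1,\ldots,d\},\quad1\le|S|\le k.$$

Put $Z_t=(U_t,U_{t+3N})$ for $1\le t\le2N$. The second component serves only to centre the features.

(c) *Instrument.* Let $B_1=\{1,\ldots,N\}$ and $B_2=\{N+1,\ldots,2N\}$. For either block $B$, a function $\psi$, and $0\le i\le N$, define

$$\rho_i(\psi,B)=\frac1N\sum_{t\in B}\psi(Z_t)\Big(Y_{t+i}-\frac1N\sum_{s\in B}Y_{s+i}\Big).$$

Set $\hat a=\rho_0(\Phi,B_1)$ and $\hat\psi=\hat a^T\Phi$.

(d) *Correlation.* For $1\le i\le N$, let

$$\hat g_i=\frac{\rho_i(\hat\psi,B_2)}{\rho_0(\hat\psi,B_2)}\quad\text{truncated to }[-M,M]. \tag{7}$$

Put $\hat g_i=0$ if the denominator vanishes or if $i>N$.

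The vector $\Phi$ need not be formed. The product $\Phi(Z_s)^T\Phi(Z_t)$ is the sum of the first $k$ elementary symmetric polynomials in $d$ numbers. After the input entries are assigned to intervals, the algorithm therefore takes $O(kdn^2)$ operations.

Denote

$$r_k(n,d)=\min\Big\{1,\ \frac1n+\frac{d^k}{n^2}\Big\}.$$

**Theorem 1**

Let $C_\nu<\infty$ and $\sigma>0$, and let $k\ge1$ be an integer with $k+1>\kappa$. If the fixed number $\delta$ is small enough, then, for all $n$, $d$, $i$ and all systems in $\mathcal S_d(L,\sigma)$,

$$E(\hat g_i-g_i)^2\le C(\log d)^{k+4}\,r_k(n,d).$$

In the regular case the logarithmic factor is absent.

The next theorem applies to all procedures, including those that know $\nu$ and the noise distributions.

**Theorem 2**

Let $\sigma>0$, and let $k$ be an integer with $1\le k<\kappa\le\infty$. For all sufficiently large $d$ and all $n$:

(a) $R_g(n,d)\ge c\,r_k(n,d)$.

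(b) Consider the noise-free systems in $\mathcal S_d(L,\sigma)$ with weighting sequence $(1,1,-1,0,\ldots)$ or $(1,-1,-1,0,\ldots)$. Every rule for deciding between these two sequences has worst-case error probability at least

$$\tfrac12-Cnd^{-k/2}-o(1),$$

where $o(1)\to0$ as $d\to\infty$, uniformly in $n$.

Fix $0<\varepsilon<1/2$, and let $n^*(d)$ be the least $n$ for which $R_g(n,d)\le\varepsilon$. A wrong sign in Theorem 2(b) costs a square error of at least one. The two theorems therefore give the following.

**Corollary**

Let $\sigma>0$. If $\kappa>1$ is finite and not an integer, then

$$\lim_{d\to\infty}\frac{\log n^*(d)}{\log d}=\frac{\lfloor\kappa\rfloor}2.$$

If, in addition, $\nu$ has regular tails, then for large $d$ the quantities $n^*(d)$ and $R_g(n,d)$ have exact orders $d^{\lfloor\kappa\rfloor/2}$ and $r_{\lfloor\kappa\rfloor}(n,d)$. If $C_\nu=\infty$, then $n^*(d)$ grows faster than every power of $d$, for all $L,\sigma>0$.

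For standard normal inputs, for example, the required sample size has order $\sqrt d$ when $1<L^2/\sigma^2<2$, and order $d$ when $2<L^2/\sigma^2<3$. The proofs are given in §§ 5 and 6.

## 4. Non-linear subsystem identification

The instrument also yields an estimate of the centred characteristic:

$$\hat m(u)=\frac1N\sum_{t\in B_2}\hat\psi(u,U_{t+3N})\quad\text{truncated to }[-\log n,\log n]. \tag{8}$$

**Theorem 3**

Let $C_\nu<\infty$, and let $k\ge0$ be an integer. Suppose that $d\to\infty$ and that $n=n(d)$ satisfies

$$\frac{n}{d^k(\log d)^{k+2}}\to\infty,\qquad\frac n{d^{k+1}}\to0. \tag{9}$$

Then

$$R_m(n,d)\to\frac{C_\nu L^2}{k+1}. \tag{10}$$

For $k\ge1$, estimate (8) comes arbitrarily close to this limit when $\delta$ is small. For regular tails the logarithm in (9) may be omitted. If instead $C_\nu=\infty$, then $R_m(n,d)\to\infty$ whenever $n$ is polynomially bounded in $d$.

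Suppose now that $1\le k<\kappa<k+1$ and $n\sim d^\beta$ with $k/2<\beta<k$. Lemma 6 below shows that no estimate of $\tilde m$ is then asymptotically better than zero, in the worst case over $\mathcal S_d(L,\sigma)$. By Theorem 1, the weighting sequence is nevertheless estimated consistently over the whole class.

## 5. Proof of Theorem 1

In this section $C_\nu<\infty$. We may assume that $Nd\delta\tau\ge2$, since the theorem is trivial for bounded $n$. Write $\ell=\log(1/\tau)$. This quantity is $O(\log d)$ in the general case and constant in the regular case. The length $D$ of $\Phi$ satisfies

$$D\le[(2J+2)d]^k\le C\ell^kd^k. \tag{11}$$

Let $p_r=\nu(I_r)$, and let $\mathcal E$ be the event that $|p_r-q_r|\le\delta q_r$ for all $r$.

**Lemma 1**

$P(\mathcal E^c)\le C/N$.

*Proof.*
The variable $p_r$ has a beta distribution with parameters $n_r$ and $Nd+1-n_r$, where $|n_r-(Nd+1)q_r|\le1$. Hence

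$$E(p_r-q_r)^2\le\frac{n_r+1}{(Nd+1)^2}\le\frac{2q_r}{Nd}.$$

Summing a geometric series gives $\sum_rq_r^{-1}\le C/\tau\le Cd$. Chebyshev's inequality completes the proof. □

By causality, the reference sample is independent of all other data used by the algorithm. In Lemmas 2 and 3 we fix a reference sample in $\mathcal E$.

Decompose $L^2(\nu)=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$. Here $\mathcal H_0$ consists of the constants, $\mathcal H_1$ of the zero-mean functions constant on each $I_r$, and $\mathcal H_2$ is the remaining orthogonal complement. Then $L^2(\nu^d)$ is the orthogonal sum of the $d$-fold tensor products of these spaces. Let $\Pi$ be the projection onto the sum of those products which have between $1$ and $k$ factors $\mathcal H_1$ and no factor $\mathcal H_2$.

**Lemma 2**

Every $L$-Lipschitz $m$ satisfies

$$\|\tilde m-\Pi m\|^2\le C_\nu L^2\Big(\frac1{k+1}+\omega(\delta)\Big),$$

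where the function $\omega$ depends only on $k$ and $\omega(\delta)\to0$ as $\delta\to0$.

*Proof.*
Let $F$ be the distribution function of $\nu$, and let $f$ be Lipschitz on the line. For $x<y$, apply (4) to the continuous function which equals $f$ on $[x,y]$ and is constant on each side. This gives

$$F(x)(1-F(y))\,(f(y)-f(x))^2\le C_\nu\int_x^yf'^2\,d\nu.$$

Let $I_r$ be a bounded interval of the partition, with end points $x_0<x_1$. By construction, $q_r\le2\delta\pi_{r-1}(1-\pi_r)$. On $\mathcal E$ it follows that $p_r\le16\delta F(x_0)(1-F(x_1))$. Writing $\bar f_r$ for the mean of $f$ on $I_r$, we get

$$\int_{I_r}(f-\bar f_r)^2d\nu=\frac1{2p_r}\iint_{I_r\times I_r}(f(x)-f(y))^2\,d\nu\,d\nu\le8\delta C_\nu\int_{I_r}f'^2d\nu. \tag{12}$$

In the regular case, (12) holds on the two unbounded intervals by the choice of $\tau$, and we put $m^*=m$.

In the general case, let $m^*(u)$ be the value of $m$ after each coordinate of $u$ is truncated to the range between the two extreme cut points. Then $m^*$ is $L$-Lipschitz. Its one-dimensional sections are constant on the unbounded intervals, so (12) holds there too.

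To bound $m-m^*$, let $f$ be the excess over the upper cut point, and let $p\le2\tau\le1/2$ be the probability of exceeding that point. Since $(Ef)^2\le pEf^2$, inequality (4) gives $(1-p)Ef^2\le C_\nu p$. The lower tail is treated in the same way. Thus, by (6),

$$\|m-m^*\|^2\le8C_\nu L^2d\tau\le8\delta C_\nu L^2. \tag{13}$$

In both cases, let $f$ be a section of $m^*$, with components $f_1\in\mathcal H_1$ and $f_2\in\mathcal H_2$. By (4) and (12),

$$\|f_1\|^2+(k+1)\|f_2\|^2\le(1+8k\delta)C_\nu\int f'^2d\nu.$$

Integrate over the other coordinates and sum over the $d$ directions. Since $|\nabla m^*|\le L$ almost everywhere, the right-hand side becomes at most $(1+8k\delta)C_\nu L^2$.

On the left-hand side, a component of $m^*$ with $j_1$ factors $\mathcal H_1$ and $j_2$ factors $\mathcal H_2$ receives the weight $j_1+(k+1)j_2$. This weight is at least $k+1$ unless the component is constant or lies in the range of $\Pi$. Hence

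$$\|m^*-Em^*(U)-\Pi m^*\|^2\le\frac{(1+8k\delta)C_\nu L^2}{k+1}.$$

The lemma follows from (13) and the triangle inequality. □

Let $Z=(U,U')$, where $U'$ is an independent copy of $U$. Clearly $E\Phi(Z)=0$. Put

$$a=E[\Phi(Z)m(U)],\qquad\Phi^\circ(u)=E\Phi(u,U').$$

**Lemma 3**

Let $m$ be $L$-Lipschitz. For every $y\in\mathbb R^D$,

$$E(y^T\Phi(Z))^2\le4^k|y|^2,\qquad E\big[(y^T\Phi(Z))^2(1+\tilde m^2(U))\big]\le C\ell^2|y|^2. \tag{14}$$

Moreover,

$$(1-\delta)^k\|\Pi m\|^2\le|a|^2\le C,\qquad\|a^T\Phi^\circ-\Pi m\|\le[(1+\delta)^k-1]\,\|\tilde m\|. \tag{15}$$

*Proof.*
In one coordinate, $E(y^T\chi)^2\le2\sum_ry_r^2p_r/q_r\le4|y|^2$. The coordinates are independent and $E\chi=0$, so tensors belonging to different sets $S$ are uncorrelated. This proves the first bound in (14).

The vector $\chi$ has a symmetric distribution, and $|\chi|^2\le2/(\delta\tau)$. Multiply the $d$ vectors $\chi$ by independent random signs, which does not change their joint law. Given the vectors, $y^T\Phi$ becomes a polynomial of degree at most $k$ in the signs. The squares of its coefficients sum to at most $(2/(\delta\tau))^k|y|^2$. By Bonami's (1970) inequality, the $L^4$ norm of such a polynomial is at most $3^{k/2}$ times its $L^2$ norm. Therefore

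$$\big[E(y^T\Phi)^4\big]^{1/2}\le(6/(\delta\tau))^k|y|^2.$$

Split the expectation according to whether $|\tilde m|\le x$. The Cauchy–Schwarz inequality and (5) give

$$E[(y^T\Phi)^2\tilde m^2]\le\big[4^kx^2+C\tau^{-k}e^{-cx}\big]|y|^2.$$

Taking $x$ to be a large multiple of $\ell$ completes (14).

Next, consider the operator on $L^2(\nu)$ given by

$$T_1f=\sum_rq_r^{-1}(1_{I_r}-p_r)\int(1_{I_r}-p_r)f\,d\nu.$$

It is self-adjoint and has range in $\mathcal H_1$, so it vanishes on $\mathcal H_0\oplus\mathcal H_2$. If $f\in\mathcal H_1$ takes the values $\bar f_r$, then $\langle f,T_1f\rangle=\sum_rp_r^2\bar f_r^2/q_r$. Its eigenvalues on $\mathcal H_1$ therefore lie in $[1-\delta,1+\delta]$.

The operator $Tf=\Phi^{\circ T}E[\Phi^\circ(U)f(U)]$ is a sum over the sets $S$. The term for $S$ applies $T_1$ to the coordinates in $S$ and averages over the others. Hence $T=\Pi T\Pi$, and its eigenvalues on the range of $\Pi$ lie in $[(1-\delta)^k,(1+\delta)^k]$. Since $a^T\Phi^\circ=Tm$ and $|a|^2=\langle m,Tm\rangle$, this and (5) prove (15). □

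Let $B$ be $B_1$ or $B_2$, with first element $t_0$. Let $\mathcal F_B$ be generated by the reference sample and by all the variables $U_s,\xi_s,\eta_s,Z_s$ with $s<t_0$. Write $\tilde W_s=W_s-EW_s$, and put

$$Y_t^\circ=\sum_{s<t_0}g_{t-s}\tilde W_s,\qquad Q_B=\frac1N\sum_{t\ge t_0}(Y_t^\circ)^2.$$

The variable $Q_B$ is $\mathcal F_B$-measurable and independent of the reference sample. By (3) and (5),

$$EQ_B=\frac{\operatorname{var}W_0}N\sum_jjg_j^2\le\frac CN. \tag{16}$$

**Lemma 4**

Let $\psi$ be a bounded function determined by $\mathcal F_B$, with $E_Z\psi(Z)=0$, where $E_Z$ integrates over a fresh pair $Z$. Put $\alpha=E_Z[\psi(Z)m(U)]$. Then, for $0\le i\le N$,

$$E\big[(\rho_i(\psi,B)-\alpha g_i)^2\mid\mathcal F_B\big]\le\frac{C(1+Q_B)}N\,E_Z[\psi^2(1+\tilde m^2)].$$

*Proof.*
All expectations in this proof are conditional on $\mathcal F_B$. Put $g_j=0$ for $j<0$. The mean of the output cancels in $\rho_i$. Thus $N\rho_i$ is the sum of three terms, produced by $\eta$, by $Y^\circ$, and by the variables $\tilde W_s$ with $t_0\le s\le3N$.

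The variables $\psi(Z_t)$, $t\in B$, are independent and centred. Subtracting an average does not increase a sum of squares. The first two terms therefore have second moments at most $NM\,E\psi^2$ and $NQ_B\,E\psi^2$.

The third term is

$$\sum_{t\in B}\sum_{s=t_0}^{3N}c_{ts}\psi(Z_t)\tilde W_s,\qquad c_{ts}=g_{t+i-s}-\frac1N\sum_{t'\in B}g_{t'+i-s}.$$

We have $\sum_{t,s}c_{ts}^2\le NM^2$ and $|c_{tt}-g_i|\le M/N$. The mean of this term is $\alpha\sum_tc_{tt}$, which differs from $N\alpha g_i$ by at most $M|\alpha|$.

By independence across time, two summands are uncorrelated unless their index pairs coincide or are transposes of each other. The variance is consequently at most

$$\sum_tc_{tt}^2\,E[\psi^2(Z_t)\tilde W_t^2]+2\sum_{t\ne s}c_{ts}^2\,E\psi^2\operatorname{var}W_0\le CN\,E[\psi^2(1+\tilde m^2)].$$

Since $\alpha^2\le CE\psi^2$, the lemma follows. □

*Proof of Theorem 1.*
Choose $\delta$ so that $\kappa[(k+1)^{-1}+\omega(\delta)]<1$. By (2) and Lemma 2, $\|\Pi m\|^2\ge c$ on $\mathcal E$. By (15), $c\le|a|^2\le C$ there.

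Fix a reference sample in $\mathcal E$, and apply Lemma 4 to $B_1$ and $\psi=y^T\Phi$. Together with (14) and (16), this gives

$$E[y^T(\hat a-a)]^2\le C\ell^2|y|^2/N.$$

Taking for $y$ first the coordinate vectors and then $a$, we obtain

$$E|\hat a-a|^2\le\frac{C\ell^2D}N,\qquad P\{a^T\hat a<|a|^2/2\}\le\frac{C\ell^2}N. \tag{17}$$

Now apply Lemma 4 to $B_2$ and $\hat\psi$, for which $\alpha=a^T\hat a$. The event

$$\mathcal G=\mathcal E\cap\{\alpha\ge|a|^2/2\}\cap\{Q_{B_2}\le1\}$$

belongs to $\mathcal F_{B_2}$. By Lemma 1, (16) and (17), $P(\mathcal G^c)\le C\ell^2/N$. For $e_i=\rho_i(\hat\psi,B_2)-\alpha g_i$, Lemma 4, (14) and (17) give

$$E[e_i^21_{\mathcal G}]\le\frac{C\ell^2}N E[|\hat a|^21_{\mathcal E}]\le\frac{C\ell^2}N\Big(1+\frac{\ell^2D}N\Big).$$

Consider the event $\mathcal G$. If $|e_0|\le\alpha/2$, then $|\hat g_i-g_i|\le2(|e_i|+M|e_0|)/\alpha$. Otherwise $|\hat g_i-g_i|\le2M\le4M|e_0|/\alpha$. Since $\alpha\ge c$ on $\mathcal G$, (11) yields

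$$E(\hat g_i-g_i)^2\le C\Big(\frac{\ell^2}N+\frac{\ell^{k+4}d^k}{N^2}\Big),\qquad i\le N.$$

For $i>N$, the square error is $g_i^2\le M^2/N^2$. In all cases it is at most $4M^2$. This proves the theorem. □

## 6. Proofs of Theorems 2 and 3

The lower bounds rest on a random characteristic. In the following lemma $C_\nu$ may be infinite.

**Lemma 5**

Let $k\ge1$ be an integer, and let $v>0$ satisfy $kv<C_\nu L^2$. For all large $d$ there exist a measurable map $\Psi$ from $\mathbb R^d$ to the unit sphere of a Euclidean space, and a measurable family of $L$-Lipschitz functions $m_\zeta$, with the following properties. Let $\zeta$ be a standard normal vector in that space, independent of the inputs, and put $h_\zeta=\sqrt v\,\zeta^T\Psi$. Then

$$E[\Psi(U)^T\Psi(U')]^2\le Cd^{-k}, \tag{18}$$

$$P\{m_\zeta(U)\ne h_\zeta(U)\}\le C\exp(-cd^{1/4}),\qquad E\|m_\zeta-h_\zeta\|^2\to0. \tag{19}$$

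Moreover, $\|\tilde m_\zeta\|^2\to v$ in probability.

*Proof.*
By the definition of $C_\nu$, there is a Lipschitz function $\varphi$ with

$$\int\varphi\,d\nu=0,\qquad\int\varphi^2d\nu=1,\qquad\lambda:=\int\varphi'^2d\nu<\frac{L^2}{kv}.$$

We can make $\varphi$ constant on each side of a large interval, mollify it and standardize it again. Since $\nu$ has a density and finite variance, dominated convergence preserves the strict inequality. We may therefore assume that $\varphi$ is smooth and that $\varphi,\varphi',\varphi''$ are bounded. Fix $0<\varepsilon<1/2$ with $kv(\lambda+\varepsilon)/(1-\varepsilon)<L^2$.

Select $k$ disjoint groups of $d'=\lfloor d/k\rfloor$ coordinates. Denote the coordinates in group $b$ by $u_{bj}$, and define

$$x_b(u)=(\varphi(u_{bj}))_{j\le d'},\qquad z_b=x_b/|x_b|,\qquad\Psi=z_1\otimes\cdots\otimes z_k.$$

If $x_b=0$, we take for $z_b$ a fixed unit vector.

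We have $E[x_b(U)^Tx_b(U')]^2=d'$. Hoeffding's inequality gives $P\{|x_b(U)|^2\le(1-\varepsilon)d'\}\le e^{-cd}$. Hence

$$E[z_b(U)^Tz_b(U')]^2\le4/d'+2e^{-cd},$$

and (18) follows from the independence of the groups.

Regard $\zeta$ as a $k$-linear form. Let $\gamma_b(u)\in\mathbb R^{d'}$ be obtained by inserting $z_1(u),\ldots,z_k(u)$ into all its arguments except the $b$th. For every fixed $u$, the vector $\gamma_b(u)$ is standard normal, and $\gamma_b^Tz_b=\zeta^T\Psi$. Let $\Omega_\zeta$ be the open set of all $u$ such that, for every $b$,

$$|x_b|^2>(1-\varepsilon)d',\qquad\sum_j\gamma_{bj}^2\,\varphi'(u_{bj})^2<(\lambda+\varepsilon)d',$$

$$\max_j|\gamma_{bj}|<d^{1/8},\qquad|\zeta^T\Psi|<d^{1/8}.$$

Under the joint law of $\zeta$ and $U$, the vector $\gamma_b(U)$ is independent of $U$. The sum above therefore has i.i.d. sub-exponential terms with mean $\lambda$. Bernstein's inequality and the normal tail bound give

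$$P\{U\notin\Omega_\zeta\}\le C\exp(-cd^{1/4}). \tag{20}$$

Let $\|\zeta\|_*$ be the maximum of the form over $k$ unit vectors. It is at most twice the maximum of its absolute value over a product of $1/(2k)$-nets of the sphere. Each net may be chosen with at most $(1+4k)^{d'}$ points. A union bound therefore gives a constant $C_1$ such that

$$P\{\|\zeta\|_*>C_1\sqrt d\}\le e^{-d}. \tag{21}$$

We claim that, if $\|\zeta\|_*\le C_1\sqrt d$ and $d$ is large, then $h_\zeta$ is $L$-Lipschitz on $\Omega_\zeta$. Take $u,u'\in\Omega_\zeta$. Let $r=|u-u'|$, and let $r_b$ be the corresponding distance within group $b$. If $Lr\ge2\sqrt v\,d^{1/8}$, the claim follows from the bound on $|\zeta^T\Psi|$. We may thus assume that $r\le Cd^{1/8}$.

Put $\Delta_b=x_b(u')-x_b(u)$, so that $|\Delta_b|\le Cr_b$. Then

$$w_b:=z_b(u')-z_b(u)=\frac{\Delta_b}{|x_b(u')|}+\beta_bz_b(u),\qquad\beta_b=\frac{|x_b(u)|}{|x_b(u')|}-1.$$

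Both $|w_b|$ and $|\beta_b|$ are at most $Cr/\sqrt d$. Expand $\zeta(z_1+w_1,\ldots,z_k+w_k)$ by multilinearity. The terms containing at least two of the $w_b$ total at most $C\|\zeta\|_*r^2/d\le Cr^2/\sqrt d$. The terms containing exactly one are

$$\gamma_b(u)^Tw_b=\frac{\gamma_b(u)^T\Delta_b}{|x_b(u')|}+\beta_b\,\zeta^T\Psi(u).$$

By Taylor's formula and the Cauchy–Schwarz inequality,

$$|\gamma_b(u)^T\Delta_b|\le\sqrt{(\lambda+\varepsilon)d'}\;r_b+Cd^{1/8}r_b^2.$$

Since $\sum_br_b\le\sqrt k\,r$, we conclude that

$$|h_\zeta(u')-h_\zeta(u)|\le\left[\sqrt{\frac{kv(\lambda+\varepsilon)}{1-\varepsilon}}+Cd^{-1/4}\right]r\le Lr$$

for large $d$. This proves the claim.

If $\|\zeta\|_*\le C_1\sqrt d$ and $\Omega_\zeta$ is not empty, define $m_\zeta(u)$ as

$$\inf\{h_\zeta(u')+L|u-u'|:\ u'\in\Omega_\zeta\cap\mathbb Q^d\},$$

truncated to $[-\sqrt v\,d^{1/8},\sqrt v\,d^{1/8}]$. Otherwise put $m_\zeta=0$. This family is measurable and $L$-Lipschitz. In the first case $m_\zeta=h_\zeta$ on $\Omega_\zeta$. Thus (20) and (21) give the first part of (19). The second part follows from the Cauchy–Schwarz inequality, because $Eh_\zeta^4(U)=3v^2$.

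Finally, let $\Sigma$ be the covariance matrix of $\Psi(U)$. The matrix $E\Psi\Psi^T$ dominates $\Sigma$ and has trace one. Its squared Frobenius norm is the left-hand side of (18). Also $|E\Psi|^2=E[\Psi(U)^T\Psi(U')]\to0$. Hence

$$\operatorname{tr}\Sigma\to1,\qquad\|\Sigma\|_F^2\le Cd^{-k}. \tag{22}$$

It follows that $\|\tilde h_\zeta\|^2=v\,\zeta^T\Sigma\zeta\to v$ in probability. By (19), the same holds for $\|\tilde m_\zeta\|^2$. □

We shall use the following bound on total variation. If $\Gamma\ge sI$ with $s>0$, and $\Gamma+\Delta$ is a covariance matrix, then

$$\operatorname{TV}\big(\mathcal N(0,\Gamma),\mathcal N(0,\Gamma+\Delta)\big)\le2\|\Delta\|_F/s. \tag{23}$$

This is trivial if $\|\Delta\|_F>s/2$. Otherwise the two Kullback–Leibler divergences sum to

$$\tfrac12\operatorname{tr}[\Gamma^{-1}\Delta(\Gamma+\Delta)^{-1}\Delta]\le\|\Delta\|_F^2/s^2,$$

and Pinsker's inequality applies.

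*Proof of Theorem 2.*
Choose $v$ with $\sigma^2<v<C_\nu L^2/k$, and apply Lemma 5. For $0<\theta\le1$, consider the two systems with $\xi_t=0$ and

$$Y_t=m(U_t)\pm\theta\,m(U_{t-1})-m(U_{t-2})+\eta_t. \tag{24}$$

The noise $\eta_t$ will be standard normal or zero, so both systems satisfy (3). We also reveal $U_{-1}$ and $U_0$ to the observer.

Suppose first that $n\le d^k$. Let $P_\pm$ be the law of the data when $m=m_\zeta$ and $\zeta$ is conditioned on $\|\tilde m_\zeta\|\ge\sigma$. These laws are mixtures over systems in $\mathcal S_d(L,\sigma)$. Let $P_\pm^\circ$ be the law when $m=h_\zeta$, without conditioning. By Lemma 5,

$$\operatorname{TV}(P_\pm,P_\pm^\circ)\le P\{\|\tilde m_\zeta\|<\sigma\}+C(n+2)\exp(-cd^{1/4})=o(1), \tag{25}$$

uniformly in $n\le d^k$ and $\theta$.

Given the inputs, the vector $(h_\zeta(U_t))_{-1\le t\le n}$ is centred normal with covariance $v(I+A)$. The matrix $A$ has zero diagonal, because $|\Psi|=1$, and $A_{st}=\Psi(U_s)^T\Psi(U_t)$ for $s\ne t$. By (18),

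$$E\|A\|_F\le Cnd^{-k/2}. \tag{26}$$

Let $G_\pm=G_0\pm\theta G_1$ be the $n\times(n+2)$ convolution matrices of (24). The operator norms of $G_0$ and $G_1$ are at most $2$ and $1$. Both products $G_\pm G_\pm^T$ equal the same Toeplitz matrix $\Gamma_\theta$, whose entries at lags $0,1,2$ are $2+\theta^2,\ 0,\ -1$. In particular, $\Gamma_\theta\ge\theta^2I$. Under $P_\pm^\circ$, the output vector is conditionally centred normal with covariance

$$v\Gamma_\theta+vG_\pm AG_\pm^T+(\operatorname{var}\eta_0)I. \tag{27}$$

For part (b), take $\theta=1$ and $\eta_t=0$. Compare each conditional law with $\mathcal N(0,v\Gamma_1)$. By (23), (25) and (26),

$$\operatorname{TV}(P_+,P_-)\le Cnd^{-k/2}+o(1).$$

The average error probability of any test is at least $(1-\operatorname{TV})/2$. This proves (b) for $n\le d^k$. For larger $n$ the assertion is trivial.

For part (a), let $\eta_t$ be standard normal. Both matrices (27) dominate $I$. Their difference is $2v\theta(G_0AG_1^T+G_1AG_0^T)$, whose Frobenius norm is at most $8v\theta\|A\|_F$. Hence

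$$\operatorname{TV}(P_+,P_-)\le C\theta nd^{-k/2}+o(1).$$

This is at most $1/2$ for $\theta=\min\{1,cd^{k/2}/n\}$ and large $d$. A wrong sign of $\hat g_1$ costs at least $\theta^2$. Therefore $R_g(n,d)\ge\theta^2/4\ge c\,r_k(n,d)$ for $n\le d^k$.

If $n>d^k$, then $r_k(n,d)\le2/n$. By Lemma 5, we can fix a centred $L$-Lipschitz $m$ with variance in $[\sigma^2,2v]$. With standard normal $\eta_t$, the Kullback–Leibler divergence between the two systems (24) is at most $4vn\theta^2$. Taking $\theta=c/\sqrt n$ gives $R_g(n,d)\ge c/n$ in the same way. □

**Lemma 6**

Let $k$, $v$ and $m_\zeta$ be as in Lemma 5, and let $n=o(d^k)$. For every $\varepsilon>0$ and every sequence of estimates $\hat m$ based on the noise-free pairs $(U_t,m_\zeta(U_t))$, $1\le t\le n$,

$$P\{\|\hat m-\tilde m_\zeta\|^2\le v-\varepsilon\}\to0.$$

*Proof.*
By (19), it suffices to prove the assertion with $h_\zeta$ in place of $m_\zeta$, both in the data and in the error.

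Let $\Lambda$ be the orthogonal projection onto the span of $\Psi(U_1),\ldots,\Psi(U_n)$. Given the data, $\zeta$ is normal with covariance $I-\Lambda$. Thus $\tilde h_\zeta$ is its conditional mean plus a centred normal element $f$ of a finite-dimensional subspace of $L^2$. By (22), conditionally and uniformly in the data,

$$E\|f\|^2=v\operatorname{tr}[\Sigma(I-\Lambda)]\ge v\big(\operatorname{tr}\Sigma-\sqrt n\,\|\Sigma\|_F\big)\to v,$$

$$\operatorname{var}\|f\|^2\le2v^2\|\Sigma\|_F^2\to0.$$

Among all balls of a given radius, the centred one has the largest probability under a centred normal law (Anderson 1955). The conditional probability in question is therefore at most $P\{\|f\|^2\le v-\varepsilon\}$, which tends to zero. □

*Proof of Theorem 3.*
The noise-free systems with $g_i=0$ for $i\ge1$ belong to $\mathcal S_d(L,0)$. Apply Lemma 6 with $k+1$ in place of $k$. For $n=o(d^{k+1})$ it gives $\liminf R_m(n,d)\ge v$ for every $v<C_\nu L^2/(k+1)$. This proves the lower bound in (10), and also the assertion for $C_\nu=\infty$.

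For $k=0$, the upper bound follows from (5) with the estimate $\hat m=0$.

Let $k\ge1$, and denote by $\bar m$ the average in (8) before truncation. Fix a reference sample in $\mathcal E$. The inputs $U_{t+3N}$, $t\in B_2$, are independent of $\hat a$. The first bound in (17) does not use $\sigma>0$. Together with (9), (11), (14) and (15), it gives

$$E\|\bar m-\hat a^T\Phi^\circ\|^2\le\frac{4^kE|\hat a|^2}N\to0,\qquad E\|(\hat a-a)^T\Phi^\circ\|^2\le\frac{C\ell^{k+2}d^k}N\to0.$$

By Lemma 2, (5) and (15),

$$\|a^T\Phi^\circ-\tilde m\|\le L\sqrt{C_\nu}\left[\Big(\frac1{k+1}+\omega(\delta)\Big)^{1/2}+(1+\delta)^k-1\right].$$

Truncation increases the error norm by at most $\|\tilde m\,1_{\{|\tilde m|>\log n\}}\|$, which tends to zero by (5). By Lemma 1, the event $\mathcal E^c$ contributes at most $C(\log n)^2/N$ to the mean square error. All these bounds are uniform over the class. Letting first $d\to\infty$ and then $\delta\to0$ proves (10). □

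## 7. Concluding remarks

Local averaging cannot attain (10) for $k\ge1$, even for linear characteristics under standard normal inputs. Take $Y_t=Le^TU_t$ with $|e|=1$. Consider an estimate $\sum_tw_t(u)Y_t+\text{const}$ whose weights are non-negative, sum to at most one, and depend only on the inputs. The kernel estimate of Greblicki and Pawlak (1987) has this form. Put $V(u)=\sum_tw_t(u)U_t$. Averaged over uniformly distributed $e$, the error is at least

$$\frac{L^2}d\,E\operatorname{tr}\operatorname{cov}_U[U-V(U)]\ge L^2\Big(1-\frac{E\,U^TV(U)}d\Big)^2,$$

by the Cauchy–Schwarz and Jensen inequalities. Now $E\,U^TV(U)\le E\max_t(U^TU_t)_+\le\sqrt{2d\log(n+1)}$. The worst-case error therefore remains at least $L^2-o(1)$ whenever $\log n=o(d)$.

Our upper bounds extend to some dependent input channels. Suppose that the input has a known density $e^{-V}$ with $\nabla^2V\ge I$. It is then the image of a standard normal vector under a known $1$-Lipschitz map which is invertible almost everywhere (Caffarelli 2000). Composing $m$ with this map, we can apply Theorem 1 and the upper bound in Theorem 3 with $C_\nu=1$.

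Three limitations remain. First, $L$, $\sigma$ and $k$ are fixed while $d$ grows. Second, for an integer $\kappa\ge2$, we only place the exponent of $n^*(d)$ between $(\kappa-1)/2$ and $\kappa/2$. Third, the characteristics in Lemma 5 produce nearly Gaussian inner signals and are not bounded uniformly in $d$. If the inner signal is known to be far from Gaussian, the output alone carries phase information (Lii and Rosenblatt 1982), and Theorem 2 makes no claim about such smaller classes.
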